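\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem*{coro}{Corollary}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\snd}{X^{\mathrm{[2nd]}}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Fee}{\mathrm{Fee}}
\newcommand{\Bund}{\mathrm{Bund}}

\begin{document}

\title{\Large A Short Proof of the $n$-to-$1$ Bidder Reduction\\ for Multi-item Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao's \emph{Best-Guess} reduction sells $k$ items to $n$ additive bidders by running $n$ auctions with one bidder each. We give a short, self-contained proof of its revenue guarantees, with better constants. First, when the items are independent (the bidders may be correlated), the better of the reduction and the second-price auction earns at least $1/4$ of the optimal dominant-strategy revenue; the original bound was $1/9$. Second, under the same assumption the bound $1/4$ also holds with the deterministic version of the reduction, in place of $1/69$. Third, when all $nk$ values are independent, the optimal deterministic dominant-strategy revenue is at least $1/4$ of the optimal Bayesian revenue. All three results come from one inequality, proved by comparing a bidder with a resampled copy of himself who keeps the same losing values. This extends a recent one-bidder argument of Huang. The proof uses no duality, ironing, core--tail decomposition or modification of menus, and it needs no regularity or moment assumptions.
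\end{abstract}

\section{Introduction}

A seller has $k$ items and faces $n$ bidders whose additive valuations are drawn from a known distribution. The truthful mechanism of highest expected revenue may be randomized and very hard to describe, so one looks for simple mechanisms that come within a constant factor of it.

Yao \cite{Yao} showed that, for independent items, this can be done one bidder at a time. His Best-Guess reduction offers each bidder only those items on which he outbids everyone else. The competing bids thus form a vector $\beta$ of thresholds, and the difficulty is to show that little is lost by never selling an item whose value is at or below its threshold. This is Yao's $\beta$-Exclusion Theorem. Its proof moves through several auxiliary distributions, and then prunes and discounts the menu of an optimal mechanism. To reach a deterministic mechanism, Yao needs a further reduction and the one-bidder theorem of Babaioff et al.\ \cite{BILW}. Can all these steps be replaced by one direct argument?

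In this paper we show that they can. We split the relevant part of a bidder's payment into one-item payments and a remainder. Posted prices cover the one-item payments. The remainder is compared with a second copy of the bidder, and is covered by charging the copy's surplus as an entry fee. The main point is how the copy is drawn: its surplus over the thresholds is fresh, but its values below the thresholds are the bidder's own.

We obtain Theorems 1--4 of \cite{Yao} under their original hypotheses. For independent items, the factor in the $\beta$-Exclusion Theorem drops from $8$ to $3$, that of the reduction from $9$ to $4$, and that of its deterministic version from $69$ to $4$. When all values are independent, the bound on the ratio of Bayesian to dominant-strategy revenue drops from $9$ to $4$. We do not revisit the separate closed formula for identically distributed values \cite[Theorem 5]{Yao}. No outside result on auctions is used in the proofs.

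{\it Related Work:} For one item, the reduction goes back to Ronen's lookahead auction \cite{Ronen}. Cai, Devanur and Weinberg \cite{CDW} gave the standard alternative to Yao's analysis. For independent bidders and items, they obtain a deterministic $8$-approximation to the Bayesian optimum through Lagrangian duality, virtual values and a core--tail decomposition, after discretizing the distributions. For one bidder with independent items, following \cite{HN,LY}, the better of separate selling and bundling was shown to be a $6$-approximation in \cite{BILW}. Recent improvements include $1+\pi^2/6$ by Huang \cite{Huang} and $2.5$ by Giannakopoulos and Hahn \cite{GH}. Any such factor $\alpha$ gives $8\alpha+9$ for $n$ bidders \cite[Section 7]{Yao}, but this route still needs the whole proof of the $\beta$-Exclusion Theorem.

The closest argument to ours is Huang's, which treats one bidder without thresholds. We take from it the study of total value minus utility, the comparison with the smaller of two samples by changing one coordinate at a time, and the extraction of one-item payments. The case $\beta=0$ of our Theorem 1 is his Corollary 3.8. Cai, Li and Wu \cite{CLW} use a similar resampling for consumer surplus. Drawing a value below the threshold in advance is a device from the proof of \cite[Lemma 4.2]{Yao}, and pricing by an independent sample is familiar from \cite{DRY}. Our contribution is the treatment of thresholds in Lemmas \ref{copy} and \ref{fee}, which makes a separate exclusion argument unnecessary. The short deductions for $n$ bidders in Sections 5 and 6 follow Yao's, and are given in full.

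\section{Preliminaries}

\subsection{Basic Concepts}

We use the notation of \cite{Yao}. A matrix $x=(x_i^j)\in[0,\infty)^{nk}$ is drawn from a distribution $\cF$. Row $x_i$ lists the values of bidder $i$, and $x_{-i}$ denotes the other rows. The \emph{items are independent} if $\cF=\cF^1\times\cdots\times\cF^k$, where $\cF^j$ is an arbitrary distribution for column $j$.

A \emph{mechanism} consists of allocation probabilities $q_i^j(x)\ge0$, with $\sum_i q_i^j(x)\le1$, and real payments $s_i(x)$. These functions are measurable, and expected payments are assumed to exist (possibly $+\infty$). The mechanism is \emph{deterministic} if each $q_i^j$ takes values in $\{0,1\}$. Bidder $i$ has utility $x_i\cdot q_i-s_i$. The mechanism is \emph{DSIC} if a truthful report maximizes this utility for all reports of the others, and \emph{DSIR} if it always gives nonnegative utility. For independent bidders, \emph{BIC} and \emph{BIR} are the same conditions after averaging over $x_{-i}$. The suprema of $\sum_iE(s_i)$ over DSIR-DSIC mechanisms, deterministic DSIR-DSIC mechanisms, and BIR-BIC mechanisms are written $REV(\cF)$, $DREV(\cF)$ and $REV_{\mathrm{Bayesian}}(\cF)$.

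Let $B(x_{-i})$ be the vector with entries $B^j(x_{-i})=\max_{i'\ne i}x_{i'}^j$, and let $\snd$ be the sum over the items of the second-highest value. (Both are zero if $n=1$.) Separate second-price auctions with fixed tie-breaking are deterministic and DSIR-DSIC, and they earn $E(\snd)$.

With one bidder we write $z$ for the value vector, $\cL$ for its distribution, and IR-IC for the two conditions. Let $u(z)=z\cdot q(z)-s(z)$, and let $(v,z^{-j})$ be $z$ with its $j$th entry replaced by $v$. The following facts are standard.

\begin{lemm}\label{basic}
A $1$-bidder IR-IC mechanism has $u(z)\ge0$ and $s(z)\ge s(0)$. The function $q^j(\cdot,z^{-j})$ is nondecreasing, and for $a\le b$,
\[
u(b,z^{-j})-u(a,z^{-j})=\int_a^b q^j(v,z^{-j})\ud v\ \in\ [0,\,b-a].
\]
\end{lemm}
\noindent\textbf{Proof.} The first inequality is IR, and the second is IC for the value vector $0$. For $a<b$, IC places the utility difference above $(b-a)q^j(a,z^{-j})$ and below $(b-a)q^j(b,z^{-j})$. This gives monotonicity. Summing these bounds over finer and finer partitions of $[a,b]$ gives the integral. \qed

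\subsection{Thresholds and $\beta$-Bundling}

Consider one bidder, and fix $\beta\in[0,\infty)^k$. Call item $j$ \emph{high} at $z$ if $z^j>\beta^j$, and \emph{low} otherwise. The surplus, threshold cost and value of the high items are
\[
T(z)=\sum_{j\text{ high}}(z^j-\beta^j),\qquad C(z)=\sum_{j\text{ high}}\beta^j,\qquad V(z)=T(z)+C(z).
\]

\begin{defi}
A mechanism is \emph{$\beta$-exclusive} if it never allocates a low item. The supremum of the revenue on $\cL$ of such IR-IC mechanisms is $REV^X(\cL,\beta)$.
\end{defi}

For $w\ge0$, the mechanism $M_{\beta,w}$ sells all the high items for $w+C(z)$ if $T(z)\ge w$; otherwise it sells and charges nothing. This is an optimal choice for a bidder who may pay an entry fee $w$ for the right to buy at prices $\beta$. Hence $M_{\beta,w}$ is IR-IC. Write $M_{\beta,w}(\cL)$ for its revenue, and put
\begin{align*}
\Sep(\cL,\beta)&=\sup_{\bar\beta\ge\beta}M_{\bar\beta,0}(\cL)=\sum_j r^j,\quad\text{where } r^j=\sup_{\pi\ge\beta^j}\pi\Pr\{z^j>\pi\},\\
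\Fee(\cL,\beta)&=\sup_{w\ge0}M_{\beta,w}(\cL)=\sup_{w\ge0}E\big((w+C)\,\one_{T\ge w}\big).
\end{align*}

\begin{defi}
\emph{$\beta$-Bundling} uses the best mechanism in these two families. Its revenue is $\Bund(\cL,\beta)=\max\{\Sep(\cL,\beta),\Fee(\cL,\beta)\}$.
\end{defi}

Every mechanism in the two families is deterministic and $\beta$-exclusive. As in \cite{Yao}, a supremum that is not attained is understood to be approached arbitrarily closely.

\section{Main Results}

The one-bidder benchmark deducts from the payment the value of any low items received.

\begin{defi}
The \emph{$\beta$-adjusted payment} of a $1$-bidder mechanism is
\[
s(z,\beta)=s(z)-\sum_{j\text{ low}}z^jq^j(z).
\]
The supremum of $E_{z\sim\cL}(s(z,\beta))$ over all IR-IC mechanisms is $REV^A(\cL,\beta)$.
\end{defi}

Nothing is deducted from a $\beta$-exclusive mechanism, so
\begin{equation}\label{chain}
\Bund(\cL,\beta)\le REV^X(\cL,\beta)\le REV^A(\cL,\beta).
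\end{equation}
Our first theorem compares the two ends of this chain directly.

\begin{theo}
For every $\cL=L^1\times\cdots\times L^k$ and $\beta\in[0,\infty)^k$,
\[
REV^A(\cL,\beta)\le \Sep(\cL,\beta)+2\,\Fee(\cL,\beta)\le3\,\Bund(\cL,\beta).
\]
In particular, $REV^X(\cL,\beta)\ge\frac13REV^A(\cL,\beta)$.
\end{theo}

We next recall Yao's reduction. Let $X_i|x_{-i}$ be the conditional distribution of row $i$ given the other rows.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}
\textbf{\emph{Best-Guess Reduction.}} For each bidder $i$, set $\beta=B(x_{-i})$ and $\cL=X_i|x_{-i}$. Run an optimal $\beta$-exclusive IR-IC mechanism for $\cL$ on the bid $x_i$.

\smallskip
\textbf{\emph{Deterministic Best-Guess Reduction.}} Do the same with $\beta$-Bundling.
\end{minipage}}
\medskip

\noindent The respective revenues are\footnote{For $\beta$-Bundling, one-sided continuity allows us to restrict $w$ and $\bar\beta-\beta$ to rational values. Nearly optimal parameters can therefore be chosen measurably in $x_{-i}$.}
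\begin{align*}
BGR(\cF)&=\sum_iE_{x_{-i}}\,REV^X(X_i|x_{-i},\,B(x_{-i})),\\
DBGR(\cF)&=\sum_iE_{x_{-i}}\,\Bund(X_i|x_{-i},\,B(x_{-i})).
\end{align*}
More generally, a \emph{$BGR_\alpha$-mechanism} uses $\beta$-exclusive IR-IC mechanisms that earn at least $\frac1\alpha REV^X(\cL,\beta)$. Its revenue is denoted by $BGR_\alpha(\cF)$.

\begin{theo}
The Best-Guess Reduction is DSIR-DSIC. If the items are independent, then
\[
\max\{BGR(\cF),\,E(\snd)\}\ge\tfrac14REV(\cF).
\]
\end{theo}

\begin{coro}
If the items are independent, then for every $BGR_\alpha$-mechanism,
\[
\max\{BGR_\alpha(\cF),\,E(\snd)\}\ge\tfrac1{3\alpha+1}REV(\cF).
\]
\end{coro}

Because Theorem 1 reaches $\beta$-Bundling directly, we lose no further factor by requiring determinism.

\begin{theo}
The Deterministic Best-Guess Reduction is deterministic and DSIR-DSIC. If the items are independent, then it is a $BGR_3$-mechanism, and
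\[
DREV(\cF)\ge\max\{DBGR(\cF),\,E(\snd)\}\ge\tfrac14REV(\cF).
\]
\end{theo}

\begin{theo}
If all $nk$ values are independent, then
\[
REV_{\mathrm{Bayesian}}(\cF)\le4\,DREV(\cF)\le4\,REV(\cF).
\]
\end{theo}

Theorem 1 is proved in Section 4, and the others are deduced from it in Sections 5 and 6.

\section{Theorem 1: Resampling the Surplus}

Fix an IR-IC mechanism $(q,s)$ with utility $u$. Assume for now that $\cL$ has bounded support, so that all expectations below are finite. Let
\[
g(z)=V(z)-u(z).
\]
If $j$ is low at $z$, set $d_j(z)=p_j(z)=0$. If $j$ is high, set
\begin{align*}
d_j(z)&=z^j-\big(u(z)-u(\beta^j,z^{-j})\big)=g(z)-g(\beta^j,z^{-j}),\\
p_j(z)&=z^jq^j(z)-\big(u(z)-u(\beta^j,z^{-j})\big).
\end{align*}
Since $s(z,\beta)=\sum_{j\text{ high}}z^jq^j(z)-u(z)$, we have the identity
\begin{equation}\label{split}
s(z,\beta)=\sum_jp_j(z)+\Big(g(z)-\sum_jd_j(z)\Big).
\end{equation}
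The first sum is handled by the classical observation that a one-item mechanism is a random posted price (cf.\ \cite{Myerson}).

\begin{lemm}\label{item}
$E(p_j(z))\le r^j$ for every $j$.
\end{lemm}
\noindent\textbf{Proof.} Condition on $z^{-j}$, which leaves the distribution of $z^j$ unchanged. For $\theta\in[0,1]$, let $A_\theta=\{v>\beta^j: q^j(v,z^{-j})>\theta\}$. By Lemma \ref{basic}, this set is empty (and contributes zero below) or a half-line with left endpoint $\pi_\theta\ge\beta^j$. For $z^j>\beta^j$,
\[
p_j(z)=\int_0^1\Big(z^j\,\one_{z^j\in A_\theta}-\int_{\beta^j}^{z^j}\one_{v\in A_\theta}\ud v\Big)\ud\theta
=\int_0^1\pi_\theta\,\one_{z^j\in A_\theta}\ud\theta .
\]
For $z^j\le\beta^j$, both $p_j(z)$ and the last integral vanish. It remains to note that $\pi_\theta\Pr\{z^j\in A_\theta\}\le r^j$. This is immediate if the half-line is open. If it is closed, then $\pi_\theta>\beta^j$, and we let $\pi\uparrow\pi_\theta$ in the definition of $r^j$. \qed

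\medskip
For the rest of Eq.~\ref{split} we introduce the copy. Draw the following $3k$ variables independently. For each $j$, let $y^j$ have the distribution $L^j$ conditioned on being low (take $y^j=0$ if that event has probability zero). Let $t^j$ and $\tilde t^j$ each be distributed as $\max\{v-\beta^j,0\}$ with $v\sim L^j$. Put
\[
z^j=\begin{cases}\beta^j+t^j&\text{if }t^j>0,\\ y^j&\text{if }t^j=0,\end{cases}
\qquad\qquad
\tilde z^j=\begin{cases}\beta^j+\tilde t^j&\text{if }\tilde t^j>0,\\ y^j&\text{if }\tilde t^j=0.\end{cases}
\]
Both $z^j$ and $\tilde z^j$ have distribution $L^j$, and \emph{they are equal whenever both are low}. Write $T,C,V$ and $\tilde T,\tilde C,\tilde V$ for the quantities of Section 2.2 at $z$ and at $\tilde z$. The first triple depends only on $t$ and the second only on $\tilde t$, so the triples are independent and identically distributed.

\begin{lemm}\label{copy}
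$E\big(g(z)-\sum_jd_j(z)\big)\le E(\min\{V,\tilde V\})$.
\end{lemm}
\noindent\textbf{Proof.} View $g$ as a function of its $j$th argument alone. Lemma \ref{basic} gives two facts.
\begin{itemize}
\item[(i)] Moving from a low value to a high value $v$ does not decrease $g$, since it adds $v$ to $V$ and at most $v$ to $u$.
\item[(ii)] The minimum of $g$ is attained at $\beta^j$. Among low values this holds because $V$ is constant and $u$ is nondecreasing, and (i) covers the high values. In particular, $d_j\ge0$.
\end{itemize}
Now turn $z$ into $\tilde z$ one coordinate at a time. Let $z_{(j)}=(\tilde z^1,\dots,\tilde z^{j-1},z^j,\dots,z^k)$ for $1\le j\le k+1$. We claim that for $j\le k$,
\[
g(z_{(j)})-g(z_{(j+1)})\le d_j(z_{(j)}).
\]
If $z^j$ is high, this follows from (ii). If $z^j$ is low and $\tilde z^j$ is high, it follows from (i). If both are low, the two vectors coincide.

Summing the claim gives $g(z)-\sum_jd_j(z_{(j)})\le g(\tilde z)$. The left side is also at most $g(z)$. As $u\ge0$, we obtain
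\[
g(z)-\sum_jd_j(z_{(j)})\le\min\{g(z),g(\tilde z)\}\le\min\{V,\tilde V\}.
\]
Every $z_{(j)}$ has distribution $\cL$, so taking expectations proves the lemma. \qed

\begin{lemm}\label{fee}
$E(\min\{V,\tilde V\})\le2\,\Fee(\cL,\beta)$.
\end{lemm}
\noindent\textbf{Proof.} Exchanging $t^j$ with $\tilde t^j$ preserves the distribution of $(t,\tilde t)$. When $t^j=0<\tilde t^j$, it raises $T$ and lowers $\tilde T$. Hence
\[
\Pr\{t^j=0<\tilde t^j,\ T\ge\tilde T\}\le\Pr\{\tilde t^j=0<t^j,\ T\ge\tilde T\}.
\]
Multiplying by $\beta^j$ and summing over $j$ gives $E\big((\tilde C-C)\one_{T\ge\tilde T}\big)\le0$. Also, $\min\{V,\tilde V\}\le\tilde V\one_{T\ge\tilde T}+V\one_{\tilde T\ge T}$, and the two terms have the same expectation. Therefore
\[
E(\min\{V,\tilde V\})\le2E\big((\tilde T+\tilde C)\one_{T\ge\tilde T}\big)\le2E\big((\tilde T+C)\one_{T\ge\tilde T}\big).
\]
Conditioned on $\tilde T=w$, the last expectation is $M_{\beta,w}(\cL)\le\Fee(\cL,\beta)$. \qed

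\medskip
Eq.~\ref{split} and Lemmas \ref{item}--\ref{fee} prove Theorem 1 for bounded support. In general, let $K=[0,N]^k$ with $N$ large, and apply this case to the product distribution $\cL_K$ obtained by conditioning $\cL$ on $K$. The mechanisms defining $\Sep$ and $\Fee$ have nonnegative payments, so
\begin{align*}
E_{z\sim\cL}\big(s(z,\beta)\one_{z\in K}\big)
&\le\Pr\{z\in K\}\big(\Sep(\cL_K,\beta)+2\,\Fee(\cL_K,\beta)\big)\\
&\le\Sep(\cL,\beta)+2\,\Fee(\cL,\beta).
\end{align*}
Since $s(z,\beta)$ is bounded below by $s(0)-\sum_j\beta^j$, the left side tends to $E(s(z,\beta))$ as $N\to\infty$. This proves Theorem 1. \qed

\medskip
\emph{Remark:} A fully independent copy would not satisfy the claim in Lemma \ref{copy}. A move between two different low values can decrease $g$, although $d_j$ is zero there. Sharing $y$ removes exactly these moves, and it keeps the independence of the surpluses that Lemma \ref{fee} needs.

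\section{Proof of Theorems 2 and 3}

In every version of the reduction, an item can go only to its unique highest bidder, so the allocation is feasible. Bidder $i$ faces an IR-IC mechanism chosen from $x_{-i}$ alone, so the reduction is DSIR-DSIC. With $\beta$-Bundling it is also deterministic. The revenue bounds rest on the following lemma.

\begin{lemm}\label{many}
If the items are independent, then $REV(\cF)\le3\,DBGR(\cF)+E(\snd)$.
\end{lemm}
\noindent\textbf{Proof.} Take any DSIR-DSIC mechanism and fix $i$ and $x_{-i}$. Bidder $i$ then faces a $1$-bidder IR-IC mechanism. The distribution $X_i|x_{-i}$ is a product, whose $j$th factor is the distribution of $x_i^j$ given the rest of column $j$. By Theorem 1,
\[
E(s_i\mid x_{-i})\le3\,\Bund(X_i|x_{-i},B(x_{-i}))
+E\Big(\sum_jx_i^jq_i^j(x)\one_{x_i^j\le B^j(x_{-i})}\Bigm| x_{-i}\Big).
\]
Average over $x_{-i}$ and sum over $i$. The first terms add up to $3\,DBGR(\cF)$. If $x_i^j\le B^j(x_{-i})$, then $x_i^j$ is at most the second-highest value of item $j$. Since $\sum_iq_i^j(x)\le1$, the second terms add up to at most $E(\snd)$. \qed

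\medskip
By Eq.~\ref{chain}, $DBGR(\cF)\le BGR(\cF)\le\alpha\,BGR_\alpha(\cF)$. Lemma \ref{many} thus gives Theorem 2, its Corollary, and the revenue bound of Theorem 3. Finally, Eq.~\ref{chain} and Theorem 1 give $REV^X(\cL,\beta)\le3\,\Bund(\cL,\beta)$ for each product distribution $\cL=X_i|x_{-i}$. So the deterministic reduction is a $BGR_3$-mechanism. \qed

\section{Theorem 4: Bayesian Revenue}

Let all $nk$ values be independent, and let $\cF_i$ be the distribution of $x_i$. Define
\[
\rho^j=\sup_{\pi\ge0}\,\pi\Pr\{\max_ix_i^j\ge\pi\}.
\]
Offering each item at a fixed price to the bidders in a fixed order is deterministic and DSIR-DSIC. Hence $\sum_j\rho^j\le DREV(\cF)$, and we may assume this sum is finite.

Take any BIR-BIC mechanism. Its averages $\bar q_i(x_i)=E_{x_{-i}}(q_i(x))$ and $\bar s_i(x_i)=E_{x_{-i}}(s_i(x))$ form a $1$-bidder IR-IC mechanism. For each $x_{-i}$, Theorem 1 with $\beta=B(x_{-i})$ gives
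\[
E(\bar s_i)\le3\,\Bund(\cF_i,B(x_{-i}))+\sum_jE_{x_i}\big(\bar q_i^j(x_i)\,x_i^j\,\one_{x_i^j\le B^j(x_{-i})}\big).
\]
Average over $x_{-i}$. For every fixed $x_i$ we have $x_i^j\Pr_{x_{-i}}\{B^j(x_{-i})\ge x_i^j\}\le\rho^j$, so the $j$th term of the sum becomes at most $\rho^jE(\bar q_i^j)$. Summing over $i$ and using $\sum_iE(\bar q_i^j)\le1$, we conclude that
\[
REV_{\mathrm{Bayesian}}(\cF)\le3\,DBGR(\cF)+\sum_j\rho^j\le4\,DREV(\cF).
\]
This proves Theorem 4. \qed

\end{document}
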